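# WHEN IS A META-INITIALIZATION CLOSE TO THE TASK OPTIMA? SHARP THRESHOLDS FOR THE ADAPTATION LEARNING RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fast adaptation of Model-Agnostic Meta-Learning (MAML) is commonly explained by saying that its initialization is closer to the task optima than that of empirical risk minimization (ERM). The existing guarantee requires quadratic tasks, commuting Hessians, one inner step and a small adaptation learning rate. We determine when the explanation is true. First, for arbitrary Hessians with spectrum in $[\mu,L]$ and $\kappa=L/\mu\to\infty$, we show that $k$-step MAML is at least as close as ERM on every task distribution precisely up to the learning rate
$$\frac{16\sqrt2+o(1)}{(2k+1)\,L\,\kappa^{1/4}}.$$
We also find the exact constants for first-order MAML, Reptile and implicit MAML. Second, we prove that proximal adaptation is the only nontrivial spectral inner loop that never loses to ERM. Finally, we treat nonquadratic losses with adversarially placed optima, where the threshold has order $\kappa^{-1/2}$.

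## 1 INTRODUCTION

*Meta-learning* uses a collection of training tasks to prepare a learner for new ones. In MAML (Finn et al., 2017), an inner loop takes gradient steps of size $\alpha$ on each task, and an outer loop optimizes their common starting point. A standard account of its success is geometric: the inner loop draws the starting point toward the solutions of all tasks at once (Nichol et al., 2018).

Zou, Liu and Li (2022) turned this account into a theorem. In mixed linear regression, they showed that one-step MAML has a smaller expected distance to the task optima than ERM. They assume that all tasks share an eigenbasis, which reduces the problem to one dimension and typically fails for sampled data. Their range of $\alpha$ involves a distribution-dependent constant and, for a fixed value of that constant, is $O(\kappa^{-2})$.

This leaves two questions. (1) *For which learning rates is MAML closer to the task optima than ERM?* (2) *Which inner loops have this property without restriction?* Our contributions are as follows.

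- We locate the critical learning rate, including its leading constant, for arbitrary Hessians in any dimension (Theorem 1). It has order $\kappa^{-1/4}$ and is caused entirely by non-commutativity.
- We classify the inner loops that never lose to ERM. They are exactly the proximal ones (Theorem 2).
- We prove a proximity theorem beyond linear regression, with no distributional assumption on the optima. Its $\kappa^{-1/2}$ range of learning rates is optimal already for quadratics (Theorem 3).

## 2 PROBLEM FORMULATION

A regression task with $n$ samples, feature matrix $\Phi$ and optimum $a\in\mathbb R^d$ has loss
$$\ell(w)=\tfrac1n\|\Phi(w-a)\|^2=\tfrac12(w-a)^\top H(w-a),\qquad H=\tfrac2n\Phi^\top\Phi .$$
As in the main results of Zou et al., both loops use the same loss. The training tasks $(H_i,a_i)$, $i=1,\dots,N$, and the test task $(H,a)$ are i.i.d.

The usual meta-learners return a matrix-weighted mean of the optima (cf. Charles & Konečný, 2021):
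$$w_f=\Big(\sum_i f(H_i)\Big)^{-1}\sum_i f(H_i)\,a_i .\tag{2.1}$$
We call $f$ a *filter* if it is positive and real-analytic on $(0,L]$ and $f(0+)=0$. ERM has $f(x)=x$, and we denote its solution by $w_r$. Table 1 lists other filters. The proximal learner minimizes $\sum_i\min_v\{\ell_i(v)+\|v-w\|^2/(2\alpha)\}$ (Zhou et al., 2019).

| Algorithm | $f(x)$ | $L\kappa^{1/4}\alpha_c$ in Theorem 1 |
|---|---|---|
| $k$-step MAML | $x(1-\alpha x)^{2k}$ | $16\sqrt2/(2k+1)$ |
| $k$-step first-order MAML | $x(1-\alpha x)^{k}$ | $16\sqrt2/(k+1)$ |
| Reptile, $k\ge2$ | $(1-(1-\alpha x)^k)/(k\alpha)$ | $48\sqrt2/(k+1)$ |
| Implicit MAML (Rajeswaran et al., 2019) | $x/(1+\alpha x)^2$ | $16\sqrt2$ |
| Proximal | $x/(1+\alpha x)$ | no threshold |

Table 1: Filters and critical learning rates.

**Notation** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for Schatten norms, and $\bar a=\frac1N\sum_i a_i$.

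**Assumption 1** (Isotropic optima). *The optimum $a$ is independent of $H$, with mean zero and covariance $\sigma^2I$, $\sigma>0$.*

**Assumption 2** (Bounded spectrum). *Almost surely $\mu I\preceq H\preceq LI$, where $\mu>0$. We set $\kappa=L/\mu$.*

Let $\mathcal C(\mu,L)$ be the class of all task distributions, in all dimensions, that satisfy both assumptions. We use the distance of Zou et al. after $t$ test steps of size $\eta$, averaged over training and test tasks:
$$\mathcal F_t(w)=\mathbb E\,\|(I-\eta H)^t(w-a)\|^2 .$$

**Definition 1** (Domination). *A filter $f$ dominates ERM on $\mathcal C(\mu,L)$ at step $t$ if $\mathcal F_t(w_f)\le\mathcal F_t(w_r)$ for every distribution in $\mathcal C(\mu,L)$ and every $N$.*

## 3 MAIN RESULTS

We first find the critical learning rate, then classify the inner loops that have none, and finally leave the linear model.

### 3.1 ON THE CRITICAL ADAPTATION LEARNING RATE

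Consider a family $f_\alpha(x)=x\,q(\alpha x)$, where $q$ is positive and analytic on $[0,1/2]$ and
$$1/q(z)=1+c_1z+c_2z^2+O(z^3),\qquad c_1>0,\quad c_2\ne0 .$$
The first four rows of Table 1 have this form. Their pairs $(c_1,c_2)$ are $(2k,k(2k+1))$, $(k,\frac{k(k+1)}2)$, $(\frac{k-1}2,\frac{k^2-1}{12})$ and $(2,1)$.

**Theorem 1.** *Let $\eta=\alpha$ and define*
$$\alpha_c=\frac{8\sqrt2\,c_1}{|c_2|\,L\,\kappa^{1/4}} .\tag{3.1}$$
*For every $t\ge0$ and $\gamma\in(0,1)$ there is $\kappa_0=\kappa_0(q,t,\gamma)$ such that (a) and (b) hold for $\kappa\ge\kappa_0$.*

*(a) If $0<\alpha\le(1-\gamma)\alpha_c$, then $f_\alpha$ dominates ERM on $\mathcal C(\mu,L)$ at step $t$.*

*(b) If $(1+\gamma)\alpha_c\le\alpha\le1/(2L)$, then some distribution in $\mathcal C(\mu,L)$ has $\mathcal F_t(w_{f_\alpha})>\mathcal F_t(w_r)$ for all large $N$. It has $d=2$ and at most three distinct Hessians.*

*(c) For every $\kappa\ge1$, $k\ge1$, $t\le k$ and $0<\alpha\le1/(32kL\kappa^{1/4})$, the $k$-step MAML solution $w_m$ satisfies, on all of $\mathcal C(\mu,L)$,*
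$$\mathcal F_t(w_m)-\mathcal F_t(\bar a)\le(1-2k\alpha\mu)\big(\mathcal F_t(w_r)-\mathcal F_t(\bar a)\big).\tag{3.2}$$

Appendix B gives the proof. Both differences in (3.2) are nonnegative. So MAML removes a definite fraction of the excess distance of ERM over the centroid, whatever the dimension and the number of tasks.

**Remark.** *For commuting Hessians, MAML is at least as close as ERM at every $t$ whenever $\alpha\le1/((2k+1)L)$, regardless of $\kappa$. Indeed, $f$ then increases and $f(x)/x$ decreases. In each coordinate, the normalized weights in (2.1) are therefore majorized by those of ERM (Bryan et al., 2024, Proposition 3), and have no larger sum of squares. The value (3.1) falls below this bound only for $\kappa>2^{18}$. Thus the geometric account is robust, and its failure at small rates requires severe ill-conditioning.*

**Remark.** *At $t=0$, part (a) also covers few-shot tasks with singular Hessians. In that case $[\mu,L]$ bounds the nonzero eigenvalues, and distance is measured to the solution sets $a_i+\ker H_i$ of the training tasks. See the end of Appendix B.*

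**Example 1** (The risk-optimal rate). The optimal rate of Zou et al. is $\alpha^*=\operatorname{tr}\mathbb EH^2/\operatorname{tr}\mathbb EH^3\ge1/L$, and proximity can fail there even for $d=1$. If $H$ is uniform on $\{1,2\}$, then $\alpha^*=5/9$. MAML weights the two kinds of task as $8:1$ and ERM weights them as $1:2$, so MAML is farther for large $N$.

### 3.2 INNER LOOPS THAT NEVER LOSE TO ERM

One might hope to remove the threshold with momentum or a step-size schedule. Any fixed finite scheme of that kind has a polynomial filter, and the next theorem rules it out.

**Theorem 2.** *For a filter $f$, the following are equivalent.*

1. *$f(x)=cx/(1+\beta x)$ for some $c>0$ and $\beta\ge0$.*
2. *For every $\mu\in(0,L)$, $f$ dominates ERM on $\mathcal C(\mu,L)$ at step $0$.*
3. *For some $\mu\in(0,L)$ and some $\eta\in(0,1/L)$, $f$ dominates ERM on $\mathcal C(\mu,L)$ at every step $t$.*

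*In that case, for all $t,\eta,N$ and all distributions in $\mathcal C(\mu,L)$,*
$$\mathcal F_t(w_f)-\mathcal F_t(\bar a)\le(1+\beta\mu)^{-2}\big(\mathcal F_t(w_r)-\mathcal F_t(\bar a)\big).\tag{3.3}$$

Appendix C gives the proof. By condition 3, no learning rate in $(0,1/L)$ makes MAML dominate at all test horizons simultaneously, even if $\kappa$ is close to $1$. The restriction to a fixed horizon in Theorem 1 is therefore necessary.

### 3.3 BEYOND LINEAR REGRESSION

We now drop Assumptions 1 and 2. Let $\ell_i(w)=h_i(w-a_i)$, where the shapes $h_1,\dots,h_N$ are fixed and the optima $a_i$ are arbitrary.

**Assumption 3** (One-point convexity). *Each $\nabla h_i$ is $L$-Lipschitz, and for all $u$,*
$$\langle\nabla h_i(u),u\rangle\ge\max\{\mu\|u\|^2,\ \|\nabla h_i(u)\|^2/L\}.$$

This includes all $\mu$-strongly convex, $L$-smooth losses, and it allows nonconvex ones.

Let $w_i^k$ be the result of $k$ gradient steps on $\ell_i$ from $w$. We call $w$ *stationary* for

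- ERM if $\sum_i\nabla\ell_i(w)=0$;
- first-order MAML if $\sum_i\nabla\ell_i(w_i^k)=0$;
- MAML if $\nabla_w\sum_i\ell_i(w_i^k)=0$;
- the proximal learner if there are $v_i$ with $v_i+\alpha\nabla\ell_i(v_i)=w$ and $\sum_i\nabla\ell_i(v_i)=0$.

For a particular placement of the optima, ERM may hit the centroid by accident. We therefore compare worst placements.

**Definition 2** (Worst-case displacement). *For an algorithm $\mathcal A$ and $G\in(0,\infty]$, let $\mathcal D_G(\mathcal A)$ be the least $D\ge 0$ such that*
$$\|w-\bar a\|^2\le D^2\cdot\tfrac1N\textstyle\sum_i\|a_i-\bar a\|^2$$
*for all $a_1,\dots,a_N$ and all stationary $w$ with $\max_i\|\nabla\ell_i(w)\|\le G$. Write $\mathcal D=\mathcal D_\infty$.*

Thus $1+\mathcal D^2$ is the approximation ratio of $\mathcal A$ for the problem of minimizing $\sum_i\|w-a_i\|^2$. The gaps in Section 3.1 are $O(1/N)$, whereas this quantity need not decay with $N$.

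**Theorem 3.** *Let Assumption 3 hold, and let $s=\mathcal D(\mathrm{ERM})$.*

*(a) For every $\alpha>0$, $\ \mathcal D(\text{proximal})\le s/(1+\alpha\mu)$.*

*(b) If $\alpha\le\min\{s,1\}/(8kL\sqrt\kappa)$, then $\mathcal D(\text{first-order MAML})\le(1-k\alpha\mu/4)\,s$.*

*(c) Suppose also that each $h_i$ is $\mu$-strongly convex with $\rho$-Lipschitz Hessian. For $G<\infty$, put $s_G=\mathcal D_G(\mathrm{ERM})$ and $L'=L+2\rho G/\mu$. If $\alpha\le\min\{s_G,1\}/(16kL'\sqrt\kappa)$, then*
$$\mathcal D_G(\mathrm{MAML})\le(1-k\alpha\mu/2)\,s_G .$$

*(d) There is an absolute constant $C$ with the following property. Whenever $C/\sqrt\kappa\le k\alpha L\le1/C$, there are two quadratic tasks on $\mathbb R^4$ satisfying Assumption 3 with $s=2$, on which both MAML and first-order MAML have $\mathcal D_G>2$ for every $G$.*

Appendix D gives the proof. The idea is that a stationary point of the meta-learner is, approximately, a stationary point of ERM for a more tightly clustered set of optima. For the proximal learner this correspondence is exact.

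## 4 RELATED WORK

The closest result is Theorem 2 of Zou et al. (2022), from which we take the question and the metric $\mathcal F_t$. Lin et al. (2026) compare MAML with multitask training for preference losses. Their advantage is conditional on the MAML correction being positively aligned with the direction to the centroid. Gao & Sener (2020), Collins et al. (2020) and Bernacchia (2021) analyze the post-adaptation risk of MAML in linear regression. To our knowledge, neither a sharp threshold for proximity nor a classification of the inner loops that guarantee it was known.

The filter description comes from Charles & Konečný (2021), who bound $\|w_f-w_r\|$. Wang (2026) determines the worst case of that distance under a gradient-heterogeneity budget, and extends the proximal bound beyond quadratics. In her problem one-dimensional tasks are extremal. In ours they do not even exhibit the correct order of the threshold.

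In statistics, Bryan et al. (2024) characterize the weights for which weighted least squares beats ordinary least squares in generalized variance on every design. Their criterion is pairwise and independent of the dimension. The October 2024 version also states it for total variance. The regression in Lemma 4 shows that this extension needs a normalization of the design.

Our proofs use several classical ideas: parallel sums (Anderson & Trapp, 1975), the Hilbert–Schmidt estimate for Lipschitz functions of matrices, and the Gauss–Markov theorem. The correspondence behind Theorem 3(a) is a form of the fact that Moreau envelopes commute with partial minimization.

## 5 CONCLUSION

An inner loop does move the initialization toward the task optima, within limits that we have identified. For MAML the limit on $k\alpha L$ has order $\kappa^{-1/4}$ with isotropic optima and $\kappa^{-1/2}$ with adversarial ones. Proximal adaptation has no limit, and this property characterizes it among filters. We have not treated label noise or a train-validation split within tasks.

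## A DEFINITIONS, NOTATIONS AND LEMMAS

For quadratic tasks we rescale so that $L=1$ and $\mu=1/\kappa$. If $H$ has law $\nu$, put
$$\Gamma_f(\nu)=(\mathbb E f(H))^{-1}\,\mathbb E[f(H)^2]\,(\mathbb E f(H))^{-1},\qquad B_t=\mathbb E(I-\eta H)^{2t}.$$
Let $\hat\nu$ be the empirical law of the $H_i$. Given the Hessians, $w_f$ has mean zero and covariance $\sigma^2\Gamma_f(\hat\nu)/N$. Hence
$$\mathcal F_t(w_f)-\mathcal F_t(\bar a)=\frac{\sigma^2}N\,\mathbb E\operatorname{tr}\big[B_t(\Gamma_f(\hat\nu)-I)\big].\tag{A.1}$$
By the law of large numbers and bounded convergence, $\mathcal F_t(w_f)>\mathcal F_t(w_r)$ for all large $N$ whenever
$$\operatorname{tr}\big[B_t(\Gamma_f(\nu)-\Gamma_{\rm id}(\nu))\big]>0.\tag{A.2}$$

Let $W=H_1\oplus\dots\oplus H_N$ and $S=\{(x,\dots,x)\}$. Identify $S$ isometrically with $\mathbb R^d$, and let subscripts $1,2$ denote blocks for $S\oplus S^\perp$. Since $g(W)_{11}=\frac1N\sum_ig(H_i)$ for any function $g$,
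$$\Gamma_f(\hat\nu)=I+K_fK_f^\top,\qquad K_f:=(f(W)_{11})^{-1}f(W)_{12}.\tag{A.3}$$

Lemmas 1–3 concern any symmetric $W$ with $\kappa^{-1}I\preceq W\preceq I$ and any subspace $S$. Define
$$A=W_{11},\quad K=K_{\rm id},\quad R=K^\top K,\quad Y=K^\top AK,\quad T=W_{22}-Y,\quad \mathcal E=\operatorname{tr}(RT).$$
The quadratic form of $W$ at $(x,z)$ is
$$(x+Kz)^\top A(x+Kz)+z^\top Tz.\tag{A.4}$$
Clearly $0\preceq Y\preceq R$ and $Y+T\preceq I$. Taking $x=-Kz$ in (A.4) gives
$$T\succeq(I+R)/\kappa,\qquad\text{so}\qquad\operatorname{tr}R\le\kappa\mathcal E,\quad\|K\|_4^4=\operatorname{tr}R^2\le\kappa\mathcal E.\tag{A.5}$$
Taking $x=Ky$ gives
$$(y+z)^\top Y(y+z)\le y^\top Ry+z^\top(I-T)z.\tag{A.6}$$
For a Lipschitz function $\psi$ on $[0,1]$, set
$$\Xi(\psi)=\psi(W)_{12}+K\psi(W)_{22},\qquad\Lambda(\psi)=\operatorname{tr}(K^\top\Xi(\psi)T),$$
$$m(\psi)=\sup|\psi|+2\kappa^{1/4}\operatorname{Lip}\psi .$$
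The functional $\Lambda$ is linear, and $\Lambda(1)=\mathcal E$.

**Lemma 1.** *We have $\|\Xi(\psi)T^{1/2}\|_2\le m(\psi)\mathcal E^{1/2}$ and $|\Lambda(\psi)|\le m(\psi)\mathcal E$. Moreover,*
$$\Lambda(\psi)\ge(\min\psi-2\kappa^{1/4}\operatorname{Lip}\psi)\,\mathcal E.$$

*Proof.* Let $l=\operatorname{Lip}\psi$, let $J$ be the inclusion of $S^\perp$, and let $X=(\psi(W)J-J\psi(T))T^{1/2}$. In eigenbases of $W$ and $T$, the entries of $X$ are $(\psi(\lambda_i)-\psi(\tau_j))J_{ij}\sqrt{\tau_j}$. Thus $\|X\|_2\le l\|(WJ-JT)T^{1/2}\|_2$.

Now $WJ-JT=W\binom K0$ and $W^2\preceq W$, so $\|X\|_2^2\le l^2\operatorname{tr}(YT)\le l^2\mathcal E$. Subtracting $\psi(1/2)$ from $\psi$ leaves $X$ unchanged, so $\|X\|\le l$. Therefore $\|X\|_4\le l\mathcal E^{1/4}$. By Hölder's inequality and (A.5),
$$\|(\Xi(\psi)-K\psi(T))T^{1/2}\|_2=\|[\,I\ \ K\,]X\|_2\le\|X\|_2+\|K\|_4\|X\|_4\le2\kappa^{1/4}l\,\mathcal E^{1/2}.$$
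The claims follow from $\|KT^{1/2}\|_2^2=\mathcal E$, Cauchy–Schwarz, and $\operatorname{tr}(R\psi(T)T)\ge(\min\psi)\mathcal E$. $\square$

**Lemma 2.** *Let $1/f(x)=1/x+\delta(x)$ with $\delta\ge0$ Lipschitz. Then*
$$K_f=K-\Xi(\delta)T_f,\qquad T_f=(T^{-1}+\delta(W)_{22})^{-1}.\tag{A.7}$$
*If $m=m(\delta)\le1$, then $\Delta=KK^\top-K_fK_f^\top$ satisfies $\|\Delta\|_1\le3m\mathcal E$, and for every $B$,*
$$|\operatorname{tr}(B\Delta)-2\Lambda(\delta)|\le3m\,(m+\|I-B\|)\,\mathcal E.$$

*Proof.* Block inversion gives $(W^{-1})_{22}=T^{-1}$ and $(W^{-1})_{12}=-KT^{-1}$. Apply the same formulas to $f(W)^{-1}=W^{-1}+\delta(W)$. The Schur complement of $f(W)$ is $T_f$, and
$$K_fT_f^{-1}=KT^{-1}-\delta(W)_{12}=KT_f^{-1}-\Xi(\delta).$$
This proves (A.7).

Write $T_f=T^{1/2}CT^{1/2}$ with $C=(I+T^{1/2}\delta(W)_{22}T^{1/2})^{-1}$. Then $\|C\|\le1$ and $\|I-C\|\le m$. With $U=KT^{1/2}$ and $V=\Xi(\delta)T^{1/2}$,
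$$\Delta=VCU^\top+UCV^\top-VCTCV^\top,\qquad\Lambda(\delta)=\operatorname{tr}(VU^\top).$$
Lemma 1 gives $\|\Delta\|_1\le(2m+m^2)\mathcal E$ and $|\operatorname{tr}\Delta-2\Lambda(\delta)|\le3m^2\mathcal E$. The claims follow. $\square$

The next inequality is the source of the exact constant.

**Lemma 3** (Sharp trace inequality).
$$|\Lambda({\rm id})|\le\Big(\frac{\kappa^{1/4}}{8\sqrt2}+5\kappa^{1/6}\Big)\mathcal E .$$

*Proof.* We have $\Lambda({\rm id})=\operatorname{tr}(YT)+\operatorname{tr}(RT^2)+\operatorname{tr}(RYT)$, and the first two terms lie in $[0,\mathcal E]$.

Put $\theta=\kappa^{1/3}$ and $\zeta=\kappa^{-1/6}/2$. Split $S^\perp$ into the spectral subspaces $h$ and $l$ of $R$, with eigenvalues above $\theta$ and at most $\theta$ respectively. Then $R=R_h\oplus R_l$ and
$$\operatorname{tr}(RYT)=\operatorname{tr}((0\oplus R_l)YT)+\operatorname{tr}(R_hY_{hh}T_{hh})+\operatorname{tr}(R_hY_{hl}T_{lh}).$$
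We bound the three terms in absolute value.

*First term.* Since $(0\oplus R_l)^2\preceq\theta R$ and $Y^2\preceq Y\preceq R$, Cauchy–Schwarz gives the bound $\theta^{1/2}\mathcal E=\kappa^{1/6}\mathcal E$.

*Second term.* Since $\operatorname{tr}T_{hh}^2\le\operatorname{tr}T_{hh}\le\mathcal E/\theta$, Hölder's inequality gives the bound
$$\|T_{hh}^{1/2}R_h^{1/2}\|_2\,\|R_h^{1/2}\|_4\,\|T_{hh}^{1/2}\|_4\le(\kappa/\theta)^{1/4}\mathcal E=\kappa^{1/6}\mathcal E .$$

*Third term.* Decompose $\mathcal E=e_1+e_2+e_3$, where
$$e_1=\operatorname{tr}R_h^2/\kappa,\qquad e_2=\operatorname{tr}[R_h(T_{hh}-R_h/\kappa)],\qquad e_3=\operatorname{tr}(R_lT_{ll}).$$
By (A.5), $T\succeq(R_h/\kappa)\oplus0$. Taking a Schur complement, $U=T_{ll}^{-1/2}T_{lh}$ satisfies $U^\top U\preceq T_{hh}-R_h/\kappa$. Hence $\|UR_h^{1/2}\|_2^2\le e_2$.

The parallel sum $P:Q$ of positive semidefinite matrices has quadratic form $v\mapsto\min_{y+z=v}(y^\top Py+z^\top Qz)$. It is monotone and commutes with invertible congruences. Cauchy–Schwarz for the form $T$ gives
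$$I-T\preceq(I+T_{hh}/\zeta)\oplus(I-(1-\zeta)T_{ll}).$$
Insert this in (A.6), fix $y+z$, and minimize over $y\in l$. The result is
$$0\preceq Y\preceq\bar Y:=(I+T_{hh}/\zeta)\oplus M,\qquad M=R_l:(I-(1-\zeta)T_{ll}).$$
Thus $Y=\bar Y^{1/2}D\bar Y^{1/2}$ with $0\preceq D\preceq I$, and $\|D_{hl}\|\le\|D-\frac12I\|\le\frac12$. Write $(I+T_{hh}/\zeta)^{1/2}=I+F$, so that $F^2\preceq T_{hh}/\zeta$. With $Z=M^{1/2}T_{ll}^{1/2}$, the third term equals
$$\operatorname{tr}\big[R_h^{1/2}(I+F)\,D_{hl}\,Z\,UR_h^{1/2}\big].$$

Let $X=T_{ll}^{1/2}R_lT_{ll}^{1/2}$ and $c=1/(4(1-\zeta))$. Then
$$Z^\top Z=X:(T_{ll}-(1-\zeta)T_{ll}^2)\preceq X:cI .$$
In particular $\|Z\|\le1$. The scalar inequality $(xc/(x+c))^2\le cx/4$ gives $\|Z\|_4^4\le e_3/(16(1-\zeta))$. Also $\|R_h^{1/2}F\|_2^2\le\mathcal E/\zeta$. By Hölder's inequality, the third term is bounded by
$$\frac12(\kappa e_1)^{1/4}\Big(\frac{e_3}{16(1-\zeta)}\Big)^{1/4}e_2^{1/2}+\frac{\mathcal E}{2\sqrt\zeta}.$$
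Finally, $e_1^{1/4}e_2^{1/2}e_3^{1/4}\le\mathcal E/(2\sqrt2)$ by weighted AM–GM, and $(1-\zeta)^{-1/4}\le1+\zeta$. So the bound is at most $(\kappa^{1/4}/(8\sqrt2)+\kappa^{1/12})\mathcal E$. Adding all contributions proves the lemma. $\square$

**Lemma 4.** *Let $f$ be a filter such that $1/f(x)$ is not an affine function of $1/x$, and let $b>0$. There is a uniform law $\nu$ on three $2\times2$ Hessians with spectra in $(0,1)$ such that $\operatorname{tr}[B(\Gamma_f(\nu)-\Gamma_{\rm id}(\nu))]>0$ whenever $bI\preceq B\preceq I$.*

*Proof.* Choose $\lambda_1<\lambda_2<\lambda_3$ in $(0,1)$ such that the points $(1/\lambda_i,1/f(\lambda_i))$ are not collinear. By the intermediate value theorem, there is $c\in(\lambda_1,\lambda_2)$ such that the numbers $\tau_i=1/(c-\lambda_i)$ satisfy $\sum_i\lambda_i\tau_i=0$. Let
$$v_i=(1,\varepsilon\tau_i)^\top,\qquad H_i=\lambda_iv_iv_i^\top+\mu' I .$$
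As $\mu'\to0$, we have $f(H_i)\to p_iv_iv_i^\top$ with $p_i=f(\lambda_i\|v_i\|^2)/\|v_i\|^2$. Hence
$$\Gamma_f\to3\sum_i\|v_i\|^2g_ig_i^\top,\qquad g_i=\Big(\sum_jp_jv_jv_j^\top\Big)^{-1}p_iv_i .$$
The $g_i$ are the intercept and slope coefficients of a weighted regression on $\varepsilon\tau_i$. Letting $\varepsilon\to0$ next gives $\varepsilon^2\Gamma_f\to\operatorname{diag}(0,3\|s^f\|^2)$, where
$$s^f_i=\frac{f(\lambda_i)(\tau_i-\bar\tau_f)}{\sum_jf(\lambda_j)(\tau_j-\bar\tau_f)^2},\qquad\bar\tau_f=\frac{\sum_jf(\lambda_j)\tau_j}{\sum_jf(\lambda_j)} .$$

Every $s^f$ solves $\sum_is_i=0$, $\sum_is_i\tau_i=1$. For ERM, $\bar\tau_{\rm id}=0$, and $s_i^{\rm id}$ is proportional to $\lambda_i\tau_i=c\tau_i-1$. So $s^{\rm id}$ lies in the span of the two constraint vectors and is the unique solution of minimum norm.

If $s^f=s^{\rm id}$, then $f(\lambda_i)(\tau_i-\bar\tau_f)=C\lambda_i\tau_i$ for some $C>0$. This means $C/f(\lambda_i)=\bar\tau_f+(1-c\bar\tau_f)/\lambda_i$, contrary to the choice of the $\lambda_i$. Therefore $\|s^f\|>\|s^{\rm id}\|$. It suffices to take $\varepsilon$ small and then $\mu'$ small. $\square$

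## B PROOF OF THEOREM 1

**Proof Sketch**

1. Expand the gain over ERM to second order in $\alpha$, uniformly in $d$ and $N$.
2. Bound the second-order term by Lemma 3.
3. Construct a $4\times4$ matrix that nearly attains that bound.
4. Realize this matrix by two-dimensional tasks.

*Proof of (a).* For $f=f_\alpha$ we have $\delta(x)=c_1\alpha+c_2\alpha^2x+\psi(x)$, with $\sup|\psi|+\operatorname{Lip}\psi=O(\alpha^3)$. Suppose $\alpha$ is small and $\alpha\kappa^{1/4}=O(1)$. Then $\delta\ge0$, $m(\delta)=O(\alpha)$ and $m(\psi)=O(\alpha^2)$. For every $B$ with $\|I-B\|\le2t\alpha$, and in particular for $B_t$, Lemmas 1 and 2 give
$$\operatorname{tr}(B\Delta)=2c_1\alpha\mathcal E+2c_2\alpha^2\Lambda({\rm id})+O(\alpha^2)\mathcal E.\tag{B.1}$$
The implied constant does not depend on $(W,S)$. By Lemma 3, the right side is at least
$$2c_1\alpha\mathcal E\Big(1-\frac\alpha{\alpha_c}\big(1+O(\kappa^{-1/12})\big)-O(\alpha)\Big).$$
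This is nonnegative for $\alpha\le(1-\gamma)\alpha_c$ and large $\kappa$. Now apply (A.1) and (A.3).

*Proof of (b).* We first treat small $\alpha$. Define $\varepsilon$ by
$$\alpha=(1+\gamma/2)\,8\sqrt2\,c_1\varepsilon/|c_2|.$$
Fix $y$ with the sign of $c_2$ and $(1+\gamma/2)^{-1}<4|y|<1$. Define $W$ on $\mathbb R^2\oplus\mathbb R^2$ by (A.4), with
$$K=\frac1{\sqrt2}\begin{pmatrix}1/\varepsilon&0\\0&1\end{pmatrix},\quad Y=\begin{pmatrix}1/2&-y\\-y&1/8\end{pmatrix},\quad T=\begin{pmatrix}3\varepsilon^2/2&\varepsilon/\sqrt2\\ \varepsilon/\sqrt2&1/2\end{pmatrix},$$
and $A=K^{-1}YK^{-1}$. Both $A$ and $T$ are positive definite, with inverses of norm $O(\varepsilon^{-2})$. Direct calculation gives
$$\mathcal E=1,\qquad\Lambda({\rm id})=-\frac y{2\sqrt2\,\varepsilon}+O(1),$$
$$\operatorname{tr}W^{-1}=\operatorname{tr}A^{-1}+\operatorname{tr}[(I+R)T^{-1}]=\varepsilon^{-4}+O(\varepsilon^{-2}).$$
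Since $Y\preceq\operatorname{diag}(1,1/4)$, the limit of the form (A.4) as $\varepsilon\to0$ is at most
$$z_1^2+\tfrac14(\sqrt2x_2+z_2)^2+\tfrac12z_2^2\le\|x\|^2+\|z\|^2 .$$
So $\|W\|\le1+o(1)$. Divide $W$ by $\max\{1,\|W\|\}$. This preserves $K$ and changes the other quantities by factors $1+o(1)$.

The smallest eigenvalue $\lambda_0$ of $W$ satisfies $(1-o(1))\varepsilon^4\le\lambda_0=O(\varepsilon^4)$. The hypothesis $\alpha\ge(1+\gamma)\alpha_c$ says that $\varepsilon\ge\frac{1+\gamma}{1+\gamma/2}\kappa^{-1/4}$. Hence $\lambda_0\ge1/\kappa$ for small $\varepsilon$. Applying (B.1) with $1/\lambda_0$ in place of $\kappa$ gives
$$\operatorname{tr}(B\Delta)=2c_1\alpha\big(1-4|y|(1+\gamma/2)+o(1)\big)\le-c\,\varepsilon\tag{B.2}$$
for some $c>0$, uniformly over $\|I-B\|\le2t\alpha$.

We now realize $W$ by tasks. Let $u_0,\dots,u_3$ be orthonormal eigenvectors of $W$ with eigenvalues $\lambda_0,\dots,\lambda_3$. Let $v_j\in\mathbb R^2$ be the $S$-component of $u_j$, so that $\sum_jv_jv_j^\top=I$. Put $s=\sum_{j\ge1}\|v_j\|^2$. Since $u_0u_0^\top\preceq\lambda_0W^{-1}$,
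$$0\le s-1=1-\|v_0\|^2\le\lambda_0\operatorname{tr}T^{-1}=O(\varepsilon^2).$$
For each $j\ge1$ with $v_j\ne0$, let $\nu$ give mass $\|v_j\|^2/s$ to the Hessian
$$\lambda_0I+(\lambda_j-\lambda_0)v_jv_j^\top/\|v_j\|^2 .$$
Its eigenvalues $\lambda_0,\lambda_j$ lie in $[1/\kappa,1]$. For any function $g$,
$$s\,\mathbb E_\nu g(H)=g(W)_{11}+(s-1)g(\lambda_0)I .$$

Let $f$ be ${\rm id}$ or $f_\alpha$, and put $A_f=f(W)_{11}$. As $x/2\le f(x)\le x$, we have $\|A_f^{-1}\|=O(\varepsilon^{-2})$. Therefore
$$C:=\big(I+(s-1)f(\lambda_0)A_f^{-1}\big)^{-1}=I+O(\varepsilon^4).$$
Lemma 2 gives $\|K_f\|^2=O(\varepsilon^{-2})$, so
$$s^{-1}\Gamma_f(\nu)=C\big(I+K_fK_f^\top+(s-1)f(\lambda_0)^2A_f^{-2}\big)C=I+K_fK_f^\top+O(\varepsilon^2).$$
Together with (B.2), this proves (A.2) whenever $(1+\gamma)\alpha_c\le\alpha\le\alpha_0$, for some $\alpha_0(q,t,\gamma)>0$.

It remains to treat $\alpha\in[\alpha_0,1/2]$. Since $c_2\neq0$, Lemma 4 applies to $f_\alpha$ with $b=4^{-t}$ and gives a law satisfying (A.2). By continuity, the same law works for nearby $\alpha$. Finitely many laws thus cover $[\alpha_0,1/2]$, and all of them lie in $\mathcal C(1/\kappa,1)$ for large $\kappa$.

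*Proof of (c).* Put $b=2k\alpha\le\kappa^{-1/4}/16$. Here
$$\delta(x)=\sum_{j\ge1}\binom{2k+j-1}j\alpha^jx^{j-1},$$
and the $j$-th coefficient is at most $b^j$. Thus $b\le\delta\le b/(1-b)$ and $\operatorname{Lip}\delta\le b^2/(1-b)^2$. It follows that $2\kappa^{1/4}\operatorname{Lip}\delta\le b/7$ and $m(\delta)\le5b/4$. Also $\|I-B_t\|\le b$. Lemmas 1 and 2 and (A.5) give
$$\operatorname{tr}(B_t\Delta)\ge\Big(\frac{12}7b-\frac{135}{16}b^2\Big)\mathcal E\ge b\,\mathcal E\ge\frac b\kappa\operatorname{tr}(B_tKK^\top).$$
Taking expectations and using (A.1) proves (3.2). $\square$

**Singular Hessians.** Write $H_i=V_iD_iV_i^\top$ with $V_i^\top V_i=I$ and $\mu I\preceq D_i\preceq LI$. Take $W=\bigoplus_iD_i$ and $S=\{(V_i^\top w)_i:w\in\mathbb R^d\}$. Let $w$ minimize $\sum_i(w-a_i)^\top f(H_i)(w-a_i)$, with $f(0)=0$. The residual $(V_i^\top(w-a_i))_i$ has components $(K_fz,-z)$, where $z$ is the $S^\perp$-component of the isotropic vector $(V_i^\top a_i)_i$. Given the Hessians, the expected sum of squared distances to the solution sets is therefore $\sigma^2(\dim S^\perp+\|K_f\|_2^2)$. The proof of (a) applies with $B=I$.

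## C PROOF OF THEOREM 2

*Proof.* Assume condition 1. Scaling $f$ does not change $w_f$, so take $c=1$. Then $\delta=\beta$, and (A.7) gives $K_f=K(I+\beta T)^{-1}$. As $T\succeq\mu I$,
$$K_fK_f^\top\preceq(1+\beta\mu)^{-2}KK^\top .$$
This proves (3.3), and with it conditions 2 and 3.

Now suppose that condition 1 fails. We show that conditions 2 and 3 both fail.

*Case 1: $1/f(x)$ is affine in $1/x$.* Since $f>0$ and $f(0+)=0$, we must have $f(x)=cx/(1+\beta x)$ with $c>0$ and $\beta<0$. Take $d=1$ and $H$ uniform on $\{\mu,1\}$. Then $\Gamma_f=2(1+r^2)/(1+r)^2$ with $r=f(1)/f(\mu)>1/\mu$. This expression increases for $r\ge1$, so (A.2) holds at $t=0$.

*Case 2: $1/f(x)$ is not affine in $1/x$.* Lemma 4 refutes condition 2.

For condition 3, fix $\mu,\eta\in(0,1)$. By analyticity, $g(v)=1/f(1/v)$ is not affine on $(1,1/\mu)$. Choose $v_1<v_2<v_3<v_4$ in that interval whose points on the graph of $g$ are not all collinear. By the intermediate value theorem, there are $p\in(v_2,v_3)$ and $b>0$ with
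$$(p-v_1)(v_3-p)=(p-v_2)(v_4-p)=b^2 .$$
The matrices
$$V=\begin{pmatrix}p&b\\b&v_1+v_3-p\end{pmatrix},\qquad V'=\begin{pmatrix}p&b\\b&v_2+v_4-p\end{pmatrix}$$
have spectra $\{v_1,v_3\}$ and $\{v_2,v_4\}$. For $e=(1,0)^\top$, the vector $Ve=V'e$ is linearly independent of $e$. On the two spectra, $g$ agrees with two different affine functions. Hence $g(V)e\ne g(V')e$.

Let $\nu$ be uniform on $\{V^{-1},V'^{-1}\}$. Jensen's inequality gives
$$e^\top\Gamma_f(\nu)e=\mathbb E\|f(H)(\mathbb Ef(H))^{-1}e\|^2\ge1,$$
with equality exactly when $f(H)^{-1}e$ is the same for both Hessians. So equality holds for ERM and fails for $f$. That is, $e^\top(\Gamma_f-\Gamma_{\rm id})e>0$.

This strict inequality persists if we mix in the Hessian $\operatorname{diag}(\mu,1)$ with a small probability $\pi>0$. For the mixture, $(1-\eta\mu)^{-2t}B_t\to\pi ee^\top$ as $t\to\infty$. Therefore (A.2) holds for large $t$. $\square$

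## D PROOF OF THEOREM 3

Let $P$ be the orthogonal projection of $\mathbb R^{Nd}$ onto $S$, and let $Q=I-P$. Put $g(u)=(\nabla h_i(u_i))_i$. For the residual $r=(w-a_i)_i$, the inequality in Definition 2 reads $\|Pr\|\le D\|Qr\|$.

Every $u$ with $Pg(u)=0$ is the residual of a stationary point of ERM, namely $w=0$ with $a_i=-u_i$. Such a $u$ satisfies $\mu\|u\|^2\le\langle g(u),Qu\rangle\le L\|u\|\|Qu\|$, so $s$ is finite.

**Lemma 5.** *Let $Pg(u)=0$, $\|Pu\|\le s\|Qu\|$ and $r=u+\beta g(u)+e$, with $\beta>0$. If $e=0$, then $\|Pr\|\le s\|Qr\|/(1+\beta\mu)$. If $\beta\mu\le1$ and*
$$\|e\|\le\min\{s,1\}\,\beta\|g(u)\|/(4\sqrt\kappa),$$
*then $\|Pr\|\le(1-\beta\mu/4)\,s\|Qr\|$.*

*Proof.* If $Qu=0$, then $u=r=0$. Otherwise put $g=g(u)$ and $\tau=\beta\langle g,u\rangle/\|Qu\|^2\ge\beta\mu$. Since $Pg=0$, we have $\langle Qu+\beta g,Qu\rangle=(1+\tau)\|Qu\|^2$. Hence
$$\|Qr\|\ge(1+\tau)\|Qu\|-\|e\|,\qquad\|Pr\|\le s\|Qu\|+\|e\| .$$
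This proves the first claim.

The geometric mean of the two bounds in Assumption 3 gives $\langle g,u\rangle\ge\|g\|\|u\|/\sqrt\kappa$. In the second case, therefore, $\|e\|\le\min\{s,1\}\tau\|Qu\|/4$, and
$$\frac{\|Pr\|}{\|Qr\|}\le s\,\frac{4+\tau}{4+3\tau}\le s\,\frac{4+\beta\mu}{4+3\beta\mu}\le s\,(1-\beta\mu/4).\qquad\square$$

*Proof of (a).* With $u_i=v_i-a_i$, stationarity says that $r=u+\alpha g(u)$ and $Pg(u)=0$. Apply Lemma 5.

*Proof of (b).* Let $x_0=r$ and $x_{j+1}=x_j-\alpha g(x_j)$. Put $u=x_k$ and $\beta=k\alpha$. Stationarity says that $Pg(u)=0$.

Let $M=\max_{j\le k}\|g(x_j)\|$. Smoothness gives $\|g(x_j)-g(u)\|\le\beta LM$, and so $M\le2\|g(u)\|$. Thus $r=u+\beta g(u)+e$, where
$$\|e\|=\Big\|\alpha\sum_{j<k}(g(x_j)-g(u))\Big\|\le2\beta^2L\|g(u)\| .$$
The bound on $\alpha$ makes Lemma 5 applicable.

*Proof of (c).* Put $\beta=2k\alpha$. Work with one task and omit its index. Let $x_0=r,x_1,\dots,x_k$ be the inner iterates, and let $M=\|\nabla h(r)\|\le G$.

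For $0\le j<k$, let $J_j$ be the average of $\nabla^2h$ on the segment $[x_j,x_{j+1}]$, and let $J_{k+j}=\nabla^2h(x_{k-1-j})$. Define
$$y_0=\nabla h(r),\qquad y_{j+1}=(I-\alpha J_j)y_j .$$
Then $y_j=\nabla h(x_j)$ for $j\le k$, and $y_{2k}$ is the meta-gradient by the chain rule. We have $\|y_j\|\le M$ and $\|y_j-y_{2k}\|\le\beta LM$. In particular $M\le2\|y_{2k}\|$.

Let $v=r-\alpha\sum_{j<2k}y_j$, and let $\bar J$ be the average Hessian on $[r,v]$. All points involved lie within $\beta M$ of $r$. Hence
$$\|\nabla h(v)-y_{2k}\|=\Big\|\alpha\sum_{j<2k}(J_j-\bar J)y_j\Big\|\le2\beta^2\rho GM .$$
By strong convexity, there is a unique $u$ with $\nabla h(u)=y_{2k}$, and $\|u-v\|\le2\beta^2\rho GM/\mu$. Therefore
$$\|r-u-\beta\nabla h(u)\|\le\|v-u\|+\beta^2LM\le2\beta^2L'\|\nabla h(u)\| .$$

Now stack the tasks. Stationarity gives $Pg(u)=0$, and each $\|\nabla h_i(u_i)\|\le G$. So $\|Pu\|\le s_G\|Qu\|$, and Lemma 5 applies with $s_G$.

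*Proof of (d).* Let $L=1$ and $\varepsilon^2=120/\kappa$. For large $C$, the hypothesis forces $\varepsilon\le1$. Put
$$A=\frac1{20}\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad T=\frac1{20}\begin{pmatrix}\varepsilon^2&0\\0&1\end{pmatrix},\qquad W=\begin{pmatrix}A&2A\\2A&4A+T\end{pmatrix}.$$
For this block decomposition $K=2I$. Also $\|W\|\le5\|A\|+\|T\|<1$ and $\|W^{-1}\|\le\|A^{-1}\|+5\|T^{-1}\|\le\kappa$.

Take $H_1=W$, and obtain $H_2$ by negating the off-diagonal blocks of $W$. For quadratics, $G$ is irrelevant by scaling. By (2.1), the displacement of a filter $f$ is
$$\|(f(H_1)+f(H_2))^{-1}(f(H_1)-f(H_2))\|=\max\{\|K_f\|,\ \|(f(W)_{22})^{-1}f(W)_{21}\|\}.$$
For ERM the first entry is $2$ and the second is at most $3/2$. So $s=2$.

Let $f(x)=x(1-\alpha x)^n$ with $n\in\{k,2k\}$, and put $b=n\alpha$. With absolute implied constants, $\delta(x)=b+\theta b^2x+O(b^3)$, where $\theta=(n+1)/(2n)\in[1/2,1]$. Hence
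$$\Xi:=\Xi(\delta)=2bI+\theta b^2(10A+2T)+O(b^3).$$
Let $y=(-\varepsilon,1)^\top$ and $z=T_f^{-1}y=(-20/\varepsilon,0)^\top+O(1)$. We have $\|\Xi y\|=O(b)$ and $(\Xi y)_1=\theta b^2/2+O(b\varepsilon+b^3)$. Therefore
$$z^\top\Xi y=-\frac{10\,\theta b^2}\varepsilon(1+O(b))+O(b).$$
This is negative when $b$ is small and $b/\varepsilon$ is large, which a large absolute $C$ ensures. By (A.7),
$$\|K_fz\|^2=\|2z-\Xi y\|^2>4\|z\|^2 .$$
Thus $\|K_f\|>2$. $\square$
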